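# Limits of Differentiable Causal Discovery for Latent Hierarchical Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Prashant et al. (2025) learn a latent hierarchical causal graph by training a variational autoencoder whose decoder follows the graph and whose encoder factorizes over the exogenous noise. Factorized encoders bias simple decoders, but a flexible decoder is commonly expected to remove the bias. We prove that the graph can make this impossible. For a class of hierarchies made of trees with shared children, we determine when some measurable decoder on the true graph brings the evidence lower bound arbitrarily close to the log-likelihood of linear Gaussian data. If the sharing pattern has no short cycles, this happens exactly when each of its components has at most one cycle. Beyond this threshold the loss can be linear in the number $n$ of measured variables. Removing it then takes encoder covariance rank $\Omega(n)$ or $e^{\Omega(n)}$ importance samples. We deduce that, on identifiable models, the global optimum of the population objective can have $\Omega(n)$ edge errors for every sparsity penalty and every decoder class containing the linear maps.

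## 1 Introduction

Causal discovery with latent variables aims to recover a graph of which only the leaves are measured. Under suitable conditions on pure children, the measured distribution determines the graph in linear models (Huang et al., 2022) and in some non-linear models (Kong et al., 2023). The associated algorithms build the graph through many local tests.

Prashant et al. (2025) replace these tests with a single optimization problem. They maximize an evidence lower bound (ELBO), minus a sparsity penalty, over graphs that satisfy their identifiability conditions. The decoder is a structural equation model with neural mechanisms. The encoder is a diagonal Gaussian on the exogenous noise. Their theory concerns identifiability, and the natural improvement would be a guarantee that the objective selects the true graph.

One obstacle is that the true posterior does not factorize. This alone proves little, because the decoder is learned. It may generate the same data by different mechanisms whose posterior does factorize. A scalar latent can store many coordinates, and a measured variable can reveal its parents through its low-order digits. A lower bound for flexible decoders must exclude all such constructions.

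We prove a bound of this kind. Our contributions are the following:

1. We show that a factorized posterior forces certain mixed differences of the data log-density to vanish, whatever the decoder (Theorem 1). For trees linked by shared children, this yields a sharp threshold between one cycle and two (Theorem 2).
2. We show that the loss can be of order $n$, and that it persists for low-rank, mixture and importance-weighted encoders (Theorem 3).
3. We construct identifiable linear Gaussian models on which the objective selects a wrong graph for every penalty and every decoder class containing the linear maps. With linear decoders and a full-covariance encoder, the true graph is selected (Theorem 4).

## 2 Related Work

**Discovery of Latent Hierarchies:** Existing criteria use the ranks of cross-covariance matrices (Huang et al., 2022), regression Jacobians (Prashant et al., 2025) and cross-Hessians (Li et al., 2026). Ng et al. (2024) give guarantees for likelihood-based scores in linear models. These results do not address the replacement of the likelihood by an ELBO.

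**Factorized Variational Inference:** Factorized approximations bias parameter estimates (Turner & Sahani, 2011). They favor decoders with orthogonal Jacobian columns (Rolínek et al., 2019; Lucas et al., 2019), and Webb et al. (2018) design encoders that retain the posterior's dependences. The closest results to ours are those of Reizinger et al. (2022), who compute the gap for smooth, nearly deterministic decoders, and Shekhovtsov et al. (2022), who characterize tight bounds for exponential-family encoders and decoders. Both restrict the decoder. In the other direction, flexible decoders adapt to the encoder (Cremer et al., 2018), and unstructured ones can close the gap for Gaussian encoders (Dai & Wipf, 2019). We know of no earlier positive lower bound that holds for all measurable decoders on a correctly specified graph.

**Networks with Arbitrary Mechanisms:** Our proof makes independent copies of latent sources, as in the inflation technique (Wolfe et al., 2019). It splits a covariance matrix by source, as in Kela et al. (2020). Those methods test whether a distribution is compatible with a graph, which our data are by construction. Our additional constraint comes from the product of full conditionals, the pseudo-likelihood of Besag (1975).

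## 3 Latent Hierarchical Causal Models and the Variational Objective

Let $\mathcal G$ be a directed acyclic graph with scalar latent variables and $n$ measured variables $x=(x_i)$. Measured variables have no children, and they may have no parents. A *pure child* of a latent is a child with no other parent. We use the structural condition of Prashant et al. (2025).

**Condition 1.** Every latent has at least two pure children, and all directed paths from it to measured variables have the same length.

A *decoder on $\mathcal G$* draws independent noises $\varepsilon_v$ and sets
$$z_j=f_j(\mathrm{Pa}(z_j),\varepsilon_{z_j}),\qquad x_i\sim k_i(\,\cdot\mid \mathrm{Pa}(x_i),\varepsilon_{x_i}),$$
with the $x_i$ conditionally independent. The functions $f_j$ and Lebesgue densities $k_i$ need only be measurable. A squared reconstruction loss corresponds to Gaussian $k_i$ with a fixed variance $\gamma^2$. Let $P_\theta$ be the joint law of $(\varepsilon,x)$.

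An *encoder* is a conditional law $q(\varepsilon\mid x)$ that has a density with respect to the prior. It may depend on $x$ in any measurable way. It is *factorized* if it makes the noises independent given $x$. For a data law $P$ with density $p$, let $Q=P(dx)\,q(d\varepsilon\mid x)$. The *deficit* is
$$\Delta=\mathbb E_P[\log p(x)-\mathrm{ELBO}(x)]=\mathrm{KL}(Q\,\|\,P_\theta).$$
With infinite data and a binary mask, the penalized ELBO of Prashant et al. selects a graph that satisfies Condition 1 and minimizes
$$\mathrm{Score}_\tau(\mathcal G)=\inf\Delta+\tau|\mathcal G|. \tag{1}$$
Here $|\mathcal G|$ counts edges, and the infimum is over the permitted decoders and encoders.

We study the following hierarchies.

**Definition 1 (Linked Hierarchy).** Let $\Gamma$ be a finite simple undirected graph without isolated vertices. A *$\Gamma$-linked hierarchy* consists of

- a separate rooted tree $T_a$ satisfying Condition 1, of any depth, for each edge $a$ of $\Gamma$;
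- a further measured variable $x_i$ for each vertex $i$ of $\Gamma$, with one parent in the lowest latent layer of $T_a$ for each edge $a\ni i$.

Every linked hierarchy satisfies Condition 1. Our data come from the simplest models on these graphs.

**Condition 2 (Linear Gaussian Data).** $P=\mathcal N(0,\Sigma)$ is generated by a linear Gaussian model on $\mathcal G$ with nonzero edge coefficients and positive noise variances.

**Additional Notation:** TV is total variation distance, so Pinsker's inequality reads $2\,\mathrm{TV}^2\le\mathrm{KL}$. The *total correlation* of a law is its KL divergence from the product of its marginals. The *girth* of $\Gamma$ is the length of its shortest cycle. We write $e_i$ for a standard basis vector and $\odot$ for the entrywise product.

## 4 Lower Bound Theory

We first show how much an unrestricted decoder can do. All proofs are in Appendix A.

**Proposition 1.** Let $P=\mathcal N(0,WW^\top)$ with $W$ square and invertible. Suppose that each column of $W$ is supported on the measured descendants of some latent root of $\mathcal G$. Then $\inf\Delta=0$ over all decoders on $\mathcal G$ and all factorized encoders.

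No orthogonality is required. In particular, the infimum is zero for every nondegenerate Gaussian law when one root is an ancestor of all measured variables.

**Intuition:** If a posterior factorizes, it equals the product of its full conditionals. Each full conditional involves only a small neighborhood in the graph. By Bayes' rule, $\log p(x)$ is then a sum of local functions of $(\varepsilon,x)$. Redrawing two distant noises must therefore have additive effects on $\log p(x)$. For Gaussian data, this says that their effects on $x$ are orthogonal with respect to $\Sigma^{-1}$.

To state this precisely, partition the latents into $m$ blocks. Let $\varepsilon_a$ be the noise vector of block $a$, and let $D_a$ be its set of measured descendants. An encoder is *block-factorized* if it makes the $\varepsilon_a$ independent given $x$. Blocks $a$ and $b$ are *remote* if no set $D_e$ meets both $D_a$ and $D_b$. This implies $D_a\cap D_b=\emptyset$.

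Draw $x$ from the decoder. Let $x^a$ be the result of redrawing $\varepsilon_a$ and then regenerating the measured variables in $D_a$. Define $x^b$ likewise, and let $x^{ab}$ use both redraws.

**Theorem 1.** Consider any graph, positive data density $p$, decoder and block-factorized encoder. For remote blocks $a,b$ and $0<t\le1$,
$$\Pr\Big(\big|\log p(x^{ab})-\log p(x^a)-\log p(x^b)+\log p(x)\big|>t\Big)\le \frac{256\,m^2}{t}\,\mathrm{TV}(Q,P_\theta).$$

Now let $\mathcal G$ be $\Gamma$-linked, and take its trees as the blocks. Two edges of $\Gamma$ are then remote exactly when no edge touches both. Write $x_E$ for the leaves of the trees and $x_\Gamma$ for the remaining measured variables. Put
$$y=x_\Gamma-\mathbb E_P[x_\Gamma\mid x_E],\qquad S=\mathrm{Cov}_P(y).$$
Three lemmas turn Theorem 1 into a condition on $\Gamma$.

**Lemma 1.** Under Condition 2, $y_i$ is a linear function of $x_i$ and the leaves of the trees $T_a$ with $a\ni i$. Moreover, $S=\Psi+\sum_aC_a$, where $\Psi$ is positive diagonal and $C_a\succeq0$ is supported on the endpoints of $a$. For $i\ne j$, we have $S_{ij}\neq0$ exactly when $\{i,j\}$ is an edge.

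**Lemma 2.** Suppose that $\mathrm{TV}(Q,P_\theta)\to0$ along a sequence of decoders and block-factorized encoders. The data parameters may vary, provided they converge to parameters satisfying Condition 2. Then, for the limiting $S$, there are vectors $v_a$, each supported on the endpoints of its edge $a=\{i,j\}$, such that
$$(v_a)_i(v_a)_j=S_{ij},\qquad v_a^\top S^{-1}v_b=0\quad\text{for all remote }a,b. \tag{2}$$

**Lemma 3.** Let $\Gamma$ be connected with girth at least 12. Let $S$ be positive definite, with nonzero off-diagonal entries exactly on the edges of $\Gamma$. If vectors as in (2) exist, then $\Gamma$ has at most one cycle.

**Discussion:** Suppose that (2) held for all pairs of distinct edges. The $v_a$ would be linearly independent, so $\Gamma$ would have no more edges than vertices. Lemma 3 reaches this conclusion from the remote pairs alone. For example, let $\Gamma_0$ consist of three paths of length six with common endpoints. It has girth 12, with 17 vertices and 18 edges, so (2) has no solution.

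**Theorem 2.** Let $\mathcal G$ be a $\Gamma$-linked hierarchy, where $\Gamma$ has girth at least 12, and assume Condition 2.

1. If every component of $\Gamma$ has at most one cycle, then $\inf\Delta=0$ over all decoders on $\mathcal G$ and all factorized encoders.
2. Otherwise there is $\eta>0$ such that every decoder on $\mathcal G$ and every block-factorized encoder satisfy
$$\mathrm{TV}(Q,P_\theta)\ge\eta,\qquad\text{and hence}\qquad\Delta\ge2\eta^2 .$$
The same $\eta$ works on any compact set of parameters satisfying Condition 2.

No genericity assumption is needed. Part 2 also allows arbitrary posterior dependence inside each tree.

## 5 Limits of the Differentiable Approach

### 5.1 Enlarging the Encoder

**Theorem 3.** Fix a hierarchy and a compact parameter set as in Theorem 2(2), and put $c=\eta^2$. Let the true model consist of $N$ independent copies with parameters in this set, possibly together with other independent components. Every decoder on the true graph satisfies the following bounds.

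1. If the encoder has expected total correlation $T$, then $\Delta\ge cN-T$.
2. For a mixture of $K$ factorized encoders, $\Delta\ge cN-\log K$. The same bound holds if the ELBO is replaced by the $K$-sample importance-weighted bound of Burda et al. (2016) with a factorized proposal.
3. For a Gaussian encoder with covariance $D(x)+U(x)U(x)^\top$, where $D$ is positive diagonal and $U$ has $r$ columns, $\Delta\ge(cN-6r)/8$.

For $N$ copies alone, the orders of the deficit and of the rank are optimal. The true linear decoder has deficit $O(N)$ with a diagonal Gaussian encoder, and deficit zero with rank $O(N)$.

### 5.2 Selecting the Structure

Fix $\gamma<1$, which is a choice of units, and take standard normal noises. A *decoder class* lists the permitted $f_j$ and $k_i$ for each number of parents, and a choice is made separately at each node. The *linear class* has linear $f_j$, and Gaussian $k_i$ with linear mean and variance $\gamma^2$. The one-hidden-layer ReLU mechanisms of Prashant et al. include the linear maps.

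Our example is built from *units* with 159 measured variables and 178 edges. Each unit has two components.

- The *core* is the $\Gamma_0$-linked hierarchy in which each tree is one latent with two leaves. It has 53 measured variables and 72 edges.
- The *auxiliary factor* is one latent with 106 measured children.

**Theorem 4.** There are a nonempty open set $\Theta$ of linear Gaussian parameters for a unit and a constant $c'>0$ with the following properties. Let $\mathcal G^*$ consist of $N$ units with parameters in $\Theta$, so that $n=159N$. Take any decoder class containing the linear class, and any $\tau\ge0$.

1. With factorized encoders, or with diagonal Gaussian encoders, every minimizer of (1) differs from $\mathcal G^*$ in at least $n/318$ edges, under every relabeling of the latents.
2. With the encoders of Theorem 3(2) or 3(3), $\mathcal G^*$ is not a minimizer if $K\le e^{c'n}$ or $r\le c'n$, respectively.

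In contrast, take the linear class and Gaussian encoders with unrestricted covariance. Then, for almost every parameter in $\Theta^N$, the graph $\mathcal G^*$ is the unique minimizer for all sufficiently small $\tau>0$.

The proof compares the true graph with two others. At small penalties, a denser graph that implements principal components has a smaller score than any decoder can give the true graph. A penalty large enough to prevent this also deletes the auxiliary factor, whose loadings are small.

## 6 Conclusion

The identifiability theory for latent hierarchies cannot be extended to a general guarantee for the factorized variational objective. The obstruction appears with linear Gaussian data, and no enlargement of the decoder removes it. For linked hierarchies without short cycles, an unavoidable deficit appears exactly at the second cycle. A general guarantee therefore needs an encoder that represents the dependence created by shared children. It remains open to classify linking graphs with short cycles, and hierarchies in which a tree shares more than two children.

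## References

- J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 24, 1975.
- Y. Burda, R. Grosse, and R. Salakhutdinov. Importance weighted autoencoders. *ICLR*, 2016.
- C. Cremer, Q. Morris, and D. Duvenaud. Reinterpreting importance-weighted autoencoders. *ICLR Workshop*, 2017.
- C. Cremer, X. Li, and D. Duvenaud. Inference suboptimality in variational autoencoders. *ICML*, 2018.
- B. Dai and D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.
- J. Domke and D. Sheldon. Importance weighting and variational inference. *NeurIPS*, 2018.
- B. Huang, C. Low, F. Xie, C. Glymour, and K. Zhang. Latent hierarchical causal structure discovery with rank constraints. *NeurIPS*, 2022.
- A. Kela, K. von Prillwitz, J. Åberg, R. Chaves, and D. Gross. Semidefinite tests for latent causal structures. *IEEE Transactions on Information Theory*, 66, 2020.
- L. Kong, B. Huang, F. Xie, E. Xing, Y. Chi, and K. Zhang. Identification of nonlinear latent hierarchical models. *NeurIPS*, 2023.
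- Z. Li, R. Cai, F. Xie, et al. Hessian rank constraint for learning structure of nonlinear latent variable models. arXiv:2609.24241, 2026.
- J. Lucas, G. Tucker, R. Grosse, and M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*, 2019.
- I. Ng, X. Dong, H. Dai, B. Huang, P. Spirtes, and K. Zhang. Score-based causal discovery of latent variable causal models. *ICML*, 2024. arXiv:2605.20396.
- P. Prashant, I. Ng, K. Zhang, and B. Huang. Differentiable causal discovery for latent hierarchical causal models. *ICLR*, 2025. arXiv:2411.19556.
- P. Reizinger, L. Gresele, J. Brady, et al. Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*, 2022.
- M. Rolínek, D. Zietlow, and G. Martius. Variational autoencoders pursue PCA directions (by accident). *CVPR*, 2019.
- A. Shekhovtsov, D. Schlesinger, and B. Flach. VAE approximation error: ELBO and exponential families. *ICLR*, 2022.
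- R. Turner and M. Sahani. Two problems with variational expectation maximisation for time-series models. In *Bayesian Time Series Models*, 2011.
- S. Webb, A. Goliński, R. Zinkov, et al. Faithful inversion of generative models for effective amortized inference. *NeurIPS*, 2018.
- E. Wolfe, R. Spekkens, and T. Fritz. The inflation technique for causal inference with latent variables. *Journal of Causal Inference*, 7, 2019.

## A Proofs

### A.1 Proof of Proposition 1

Choose an invertible rational matrix $W'$ near $W$ with the same support. By the Hermite normal form, the lattice $W'\mathbb Z^n$ has a triangular basis with positive diagonal entries $b_i$. The lattice translates of the box $B=\prod_i[0,b_i)$ therefore partition $\mathbb R^n$, and $B$ has volume $|\det W'|$.

For $h>0$, let $\zeta_1,\dots,\zeta_n$ be independent copies of $\lfloor g/h\rfloor$, where $g$ is standard normal. Given $\zeta$, draw $x$ uniformly from $h(W'\zeta+B)$.

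This is a decoder on $\mathcal G$. Assign each $\zeta_j$ to a root whose descendants contain the support of column $j$. Each root generates its integers from its own noise. Each latent stores the integers of all its root ancestors, coded as one integer. Then $(W'\zeta)_i$ is a function of the parents of $x_i$, and the coordinates of $x$ are conditionally independent.

The value of $x$ determines $\zeta$. The posterior is the prior conditioned on this value of $\zeta$, which is a product event over the roots. So the posterior factorizes, and we use it as the encoder. The deficit is then the KL divergence from $P$ to the decoder's law of $x$.

The density of that law is $|\det W'|^{-1}$ times the average of the standard Gaussian density over a cube lying within distance $O(h)$ of $W'^{-1}x$. Its logarithm differs from the log-density of $\mathcal N(0,W'W'^\top)$ by $O(h(1+\|x\|))$. Let $h\to0$, and then let $W'\to W$. ∎

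### A.2 Proof of Theorem 1

Put $\delta=\mathrm{TV}(Q,P_\theta)$. Integrate out the noises of the measured variables, which cannot increase total variation. Continue to write $k_i$ for the density of $x_i$ given the latent noises. It depends only on the blocks $e$ with $i\in D_e$.

Let $\mu_e$ be the prior law of $\varepsilon_e$. With respect to $dx\prod_e\mu_e$, the laws $P_\theta$ and $Q$ have densities
$$L=\prod_ik_i\qquad\text{and}\qquad p(x)\prod_eq_e(\varepsilon_e\mid x).$$
Under $P_\theta$, the density of $\varepsilon_e$ given $x$ and all other blocks is
$$g_e=\frac{\prod_{i\in D_e}k_i}{\int\prod_{i\in D_e}k_i\;d\mu_e}.$$
All the $k_i$ and $g_e$ are positive and finite $P_\theta$-almost surely. Define
$$R=\frac{p\prod_eq_e}{L},\qquad R_e=\frac{p\prod_{e'\ne e}q_{e'}}{L/g_e}.$$
These are the density ratios of $Q$ to $P_\theta$ before and after integrating out $\varepsilon_e$. Hence $\mathbb E|R-1|\le2\delta$ and $\mathbb E|R_e-1|\le2\delta$ under $P_\theta$. For $0<s\le1$ we have $1-e^{-s}\ge s/2$. By Markov's inequality, each of $|\log R|$ and $|\log R_e|$ exceeds $s$ with probability at most $4\delta/s$.

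Put $\Lambda=\sum_i\log k_i-\sum_e\log g_e$. Whenever the ratios are positive and finite, the encoder cancels in the identity
$$\log p(x)-\Lambda=\sum_e\log R_e-(m-1)\log R.$$
Taking $s=t/(8m)$ gives
$$\Pr\big(|\log p(x)-\Lambda|>t/4\big)\le 32m(m+1)\,\delta/t. \tag{3}$$

Each of $x,x^a,x^b,x^{ab}$, together with its latent noises, has law $P_\theta$. Redrawing $a$ can change $k_i$ only if $i\in D_a$. It can change $g_e$ only if $D_e$ meets $D_a$. Since $a$ and $b$ are remote, no term of $\Lambda$ is affected by both redraws. The alternating sum of $\Lambda$ over the four samples is therefore zero. Apply (3) to each sample and use $128m(m+1)\le256m^2$. ∎

### A.3 Proof of Lemma 1

The trees are independent, and they remain independent given $x_E$. Each $x_i$ is its own noise plus one contribution from each tree $T_a$ with $a\ni i$. This gives the form of $y_i$. It also gives the decomposition of $S$, with $C_a$ the covariance of the two contributions of $T_a$ given its leaves.

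For $a=\{i,j\}$, the entry $S_{ij}$ is a nonzero multiple of the conditional covariance of two latents of $T_a$, which may coincide. The conditional precision matrix of the latents of $T_a$ is positive definite, and its off-diagonal support is the latent tree. By the cofactor formula, each entry of its inverse equals, up to sign, the product of the entries along a path times a ratio of positive principal minors. It is therefore nonzero. ∎

### A.4 Proof of Lemma 2

For each decoder in the sequence, consider the tuple $(x,(x^a)_a)$ with independent redraws. The law of each of its vectors converges to the limiting data law $P$. The tuples are therefore tight, and we pass to a weakly convergent subsequence.

Define $y$ and $y^a$ from $x$ and $x^a$ by the linear map of Lemma 1 for the limiting parameters. Put $\xi_a=y^a-y$. The following properties hold for every decoder, and they are preserved by weak limits.

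- The vector $x^a-x$ is supported on $D_a$, so $\xi_a$ is supported on the endpoints of $a$.
- For remote $a,b$, the vectors $\xi_a$ and $\xi_b$ are independent, since no tree feeds both $D_a$ and $D_b$.
- For $a=\{i,j\}$, the variables $y_i$ and $y^a_j$ are independent. The only randomness shared by $y_i$ and $y_j$ belongs to $T_a$ and its leaves, and all of it is redrawn.

For remote $a,b$ we have $x^{ab}=x^a+x^b-x$. For Gaussian data, the alternating sum in Theorem 1 is thus
$$-(x^a-x)^\top\Sigma^{-1}(x^b-x).$$
By that theorem, it is zero almost surely in the limit. Now
$$x^\top\Sigma^{-1}x=x_E^\top\Sigma_{EE}^{-1}x_E+y^\top S^{-1}y,$$
and $\Sigma_{EE}$ is block diagonal over the trees. It follows that $\xi_a^\top S^{-1}\xi_b=0$ almost surely.

In the limit, $y$ and $y^a$ have law $\mathcal N(0,S)$, so $B_a=\frac12\mathbb E[\xi_a\xi_a^\top]$ is finite. The third property gives $(B_a)_{ij}=S_{ij}\neq0$, and hence $(B_a)_{ii}>0$. The second property gives
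$$0=\mathbb E(\xi_a^\top S^{-1}\xi_b)^2=4\,\|B_a^{1/2}S^{-1}B_b^{1/2}\|_F^2 .$$
The vectors $v_a=B_ae_i/\sqrt{(B_a)_{ii}}$ therefore satisfy (2). ∎

### A.5 Proof of Lemma 3

We may assume that $\Gamma$ contains a cycle. If it has a leaf, delete the leaf and replace $S$ by the corresponding Schur complement. This changes only one diagonal entry, and the new inverse is a principal submatrix of $S^{-1}$. The hypotheses and the number of cycles are preserved. We may therefore assume that all degrees are at least two.

Let $V$ have columns $v_a$. By (2), $S=VV^\top+\mathrm{diag}(\rho)$ for some real vector $\rho$. We will show that $\rho=0$.

Let $N_r(a)$ be the set of vertices within distance $r$ of an endpoint of $a$. The edges not remote from $a$ are those meeting $N_1(a)$. By the girth assumption, they form a tree on $N_2(a)$. Put
$$u^a=S^{-1}v_a,\qquad f^a=e_a-V^\top u^a .$$
By (2), $f^a$ is supported on the edges of that tree. The equation $Su^a=v_a$ gives
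$$Vf^a=\rho\odot u^a, \tag{4}$$
and the left side vanishes outside $N_2(a)$.

Both endpoint entries of every $v_b$ are nonzero. This gives a *propagation rule*: if $v_b^\top u^a=0$, then $u^a$ vanishes at both endpoints of $b$ or at neither. The rule applies to every $b$ remote from $a$.

Call an edge $a$ *clean* if $\rho=0$ on $N_2(a)$.

**Step 1: If $a$ is clean, then $f^a=0$, and $\rho$ vanishes on a component of $\Gamma-a$.** The right side of (4) vanishes on $N_2(a)$, and the left side vanishes elsewhere. So both sides are zero. The columns of $V$ indexed by a tree are linearly independent, as one sees by removing leaves. Hence $f^a=0$, and the propagation rule applies to every $b\ne a$. Since $u^a\neq0$, it is nowhere zero on some component of $\Gamma-a$. On that component, $\rho\odot u^a=0$ gives $\rho=0$.

**Step 2: A clean edge exists.** Take any edge $a=\{i,j\}$ and write $u=u^a$. Since $v_a^\top u>0$, we may assume $u_i\ne0$. Let $k\ne j$ be a neighbor of $i$.

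We claim that $u_l\neq0$ for some neighbor $l\ne i$ of $k$. Suppose not. Then $(Su)_k=0$ forces $u_k\ne0$. Take any neighbor $l\neq i$ of $k$. Its other edges are remote from $a$, so $u$ vanishes at $l$ and at all its neighbors except $k$. Then $(Su)_l=S_{lk}u_k\ne0$, which contradicts $Su=v_a$.

Extend $j,i,k,l$ to a non-backtracking path $j,w_0,w_1,\dots,w_6$, with $w_0=i$ and $w_2=l$. By the girth assumption, $w_d$ is at distance at least $\min(d,11-d)$ from both endpoints of $a$. Let $b=\{w_5,w_6\}$. Then $N_2(b)$ is disjoint from $N_2(a)$, and each of its vertices is joined to $l$ by edges remote from $a$. By propagation, $u$ is nowhere zero on $N_2(b)$. By (4), $b$ is clean.

**Step 3: $\rho=0$.** If $\Gamma-b$ is connected, this follows from Step 1. Otherwise $\rho$ vanishes on a component $H$ of $\Gamma-b$. One vertex of $H$ has degree at least one and all others have degree at least two, so $H$ contains a cycle.

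The edges not remote from $b$ form a tree, so some edge $b'$ of this cycle is remote from $b$. Then $N_2(b')\subseteq H$, and $b'$ is clean. Since $b'$ lies on a cycle, $\Gamma-b'$ is connected. Step 1 now gives $\rho=0$.

Every edge is therefore clean, and Step 1 gives $V^\top S^{-1}V=I$. So the columns of $V$ are linearly independent, and $\Gamma$ has no more edges than vertices. Being connected, it has at most one cycle. ∎

### A.6 Proof of Theorem 2

**Part 1.** Since each component has at most one cycle, we can assign each edge to one of its endpoints so that no vertex receives two edges. If $i$ receives $a=\{i,j\}$, write $\pi(i)=j$ and set $t_i=(C_a)_{ii}$. This is positive because $S_{ij}\ne0$. For a vertex that receives no edge, set $t_i=\Psi_{ii}$. Define
$$F(t)_j=S_{jj}-\sum_{i:\pi(i)=j}S_{ij}^2/t_i .$$
Positive semidefiniteness gives $(C_a)_{jj}\ge S_{ij}^2/(C_a)_{ii}$, so $F(t)\ge t$ at this initial vector. The map $F$ is increasing and bounded above on positive vectors. Its iterates therefore converge to a positive fixed point $t^*$.

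For each vertex $i$, form the column
$$\sqrt{t_i^*}\,e_i+\frac{S_{i\pi(i)}}{\sqrt{t_i^*}}\,e_{\pi(i)},$$
omitting the second term if $i$ receives no edge. These columns form a square matrix $W_\Gamma$ with $W_\Gamma W_\Gamma^\top=S$.

Next, take a square factor of the covariance of the leaves of each tree. Extend its columns to $x_\Gamma$ through the regression $\mathbb E_P[x_\Gamma\mid x_E]$. By Lemma 1, the columns from $T_a$ are supported on $D_a$. Together with the columns of $W_\Gamma$, padded with zeros, they form a square factor of $\Sigma$. Proposition 1 applies.

**Part 2.** If no such $\eta$ existed, compactness would give a sequence as in Lemma 2. The matrix $S$ is block diagonal over the components of $\Gamma$. Restricting (2) to a component with more than one cycle contradicts Lemma 3. Pinsker's inequality gives the bound on $\Delta$. ∎

### A.7 Proof of Theorem 3

Index the copies and the other components by $b$. Let $q_b(\cdot\mid x)$ be the encoder's marginal on the noises of $b$, and let $T_b(x)$ be its total correlation. Put $C(x)=\mathrm{KL}(q\,\|\prod_bq_b)$. Both the data law and the decoder are products over $b$, so
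$$\Delta=\sum_b\Delta_b+\mathbb E\,C(x). \tag{5}$$
Here $\Delta_b\ge0$ is the deficit of $q_b$, averaged over the measured variables outside $b$.

For a copy $b$, fix those outside variables and apply Theorem 2 to $\bar q_b$, the product of the marginals of $q_b$. The triangle inequality, Pinsker's inequality and averaging give
$$\eta\le\sqrt{\Delta_b/2}+\mathbb E\,\mathrm{TV}(q_b,\bar q_b).$$
Squaring, and using $2\,\mathrm{TV}(q_b,\bar q_b)^2\le\min(T_b,2)$, yields
$$c\le\Delta_b+\mathbb E\min(T_b(x),2). \tag{6}$$

**Part 1.** The total correlation of $q$ equals $C+\sum_bT_b$. Sum (6) over the copies and use (5).

**Part 2.** The entropy of a $K$-component mixture exceeds the average entropy of its components by at most $\log K$. Its ELBO therefore exceeds that of its best component by at most $\log K$. Choosing the best component for each $x$ gives a factorized encoder, and Part 1 applies.

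For importance weighting we use the following result (Cremer et al., 2017; Domke & Sheldon, 2018). Draw $K$ samples from $q$, and select one with probability proportional to its importance weight. If $\tilde q$ is the law of the selected sample, then the $K$-sample bound is at most the ELBO of $\tilde q$.

Since $\tilde q\le Kq$ and $q$ is a product, the total correlation of $\tilde q$ is at most $\mathrm{KL}(\tilde q\|q)\le\log K$. Part 1 applies again.

**Part 3.** The case $r=0$ follows from Part 1. Otherwise fix $x$ and rescale the coordinates so that $D=I$. Let $U_b$ contain the rows of copy $b$. Put $s_b=\min(\|U_b\|_F^2,1)$ and $s=\sum_bs_b$, summing over the copies. Since $T_b\le\|U_b\|_F^2/2$, we have $\min(T_b,2)\le2s_b$.

Discard the other components. Add independent Gaussian noise to each copy and rescale it, so that $D=I$ and $\|U_b\|_F^2=s_b$. By data processing, this cannot increase $C(x)$. Thus
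$$\begin{aligned}C(x)&\ge\tfrac12\sum_b\log\det(I+U_b^\top U_b)-\tfrac12\log\det\Big(I+\sum_bU_b^\top U_b\Big)\\&\ge\tfrac12\sum_b\log(1+s_b)-\tfrac r2\log(1+s/r)\\&\ge \frac s3-\frac{\sqrt{rs}}2\ \ge\ \frac{s-3r}4 .\end{aligned}$$
Summing (6) and using (5) gives
$$cN\le\sum_b\Delta_b+8\,\mathbb EC+6r\le8\Delta+6r. \qquad ∎$$

### A.8 Proof of Theorem 4

For the core, take a small compact neighborhood of the point where all coefficients and noise variances equal one. Choose it so that Condition 2 holds and the noise variances exceed $\gamma^2$. Let $c$ be the corresponding constant of Theorem 3.

For the auxiliary factor, take noise variances near one and nonzero loadings. Make the loadings so small that the total correlation $d$ of its 106 children is less than $c/500$. The interior of these choices defines $\Theta$. We compare a unit with two other graphs, both of which satisfy Condition 1.

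**The sparse competitor.** Delete the auxiliary latent. Generate each of its children from its own noise, with the correct variance. The posterior on these noises is diagonal Gaussian, so this component has deficit $d$. We save 106 edges.

**The dense competitor.** Use 53 independent latents. Connect each to all 53 core variables, and give it two of the auxiliary variables as pure children. This graph has $53^2+106=2915$ edges, which is 2737 more than the unit.

By the spectral theorem, $\Sigma_{\rm core}-\gamma^2I=WW^\top$ for a square matrix $W$ with orthogonal columns. Give the core variables mean $Wz$ and variance $\gamma^2$. Generate the auxiliary variables as in the sparse competitor, with coefficient zero on their parents. The posterior precision of $z$ is $I+W^\top W/\gamma^2$, which is diagonal. The whole unit therefore has deficit $d$.

**Part 1.** For factorized or diagonal Gaussian encoders, the score is additive over components on which the data are independent. Suppose that a minimizer contains a true unit as a union of connected components.

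If $\tau>d/106$, replacing the unit by the sparse competitor strictly lowers the score. If $\tau\le d/106$, then
$$d+2737\tau<27d<c/16. \tag{7}$$
The true core has deficit at least $c$, so the dense competitor strictly lowers the score. Both cases contradict minimality.

Hence, under any relabeling, every unit touches an edge on which the minimizer and $\mathcal G^*$ disagree. An edge touches at most two units. So there are at least $N/2=n/318$ such edges.

**Part 2.** Take $c'=c/(12\cdot159)$. By Theorem 3, $\mathcal G^*$ has deficit at least $cN/16$. If $\tau\le d/106$ for every unit, (7) shows that replacing all units by dense competitors lowers the score.

Otherwise use the sparse competitor in one unit with $\tau>d/106$. Marginalize the encoder over that unit's auxiliary noises, which preserves the rank or mixture restriction. By data processing, the deficit on the remaining components is at most the original deficit. For importance weighting, the same conclusion follows from Jensen's inequality, by averaging the weights over the auxiliary noises. Attaching the new component with its exact diagonal posterior adds $d<106\tau$. So the score again decreases.

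**Unrestricted covariance.** With linear decoders, the encoder can now equal the posterior. Thus $\inf\Delta=0$ on $\mathcal G^*$. It is positive on any graph whose set of model covariances does not have $\Sigma$ in its closure.

Only finitely many graphs on $n$ measured variables satisfy Condition 1. It therefore suffices to show that, for almost every parameter, $\Sigma$ lies outside this closure for each $\mathcal G\ne\mathcal G^*$ with $|\mathcal G|\le|\mathcal G^*|$. We use a standard dimension argument (compare Ng et al., 2024).

Let $\mathcal V(\mathcal G)$ be the Zariski closure of the linear Gaussian covariances on $\mathcal G$. It is irreducible. Normalizing the latent noise variances shows that its dimension is at most $|\mathcal G|+n$.

Equality holds for $\mathcal G^*$. Its latents are independent, and each has two pure children and a third child. The covariances therefore determine each latent's loadings up to a common sign, and then the noise variances.

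If $\mathcal V(\mathcal G^*)\not\subseteq\mathcal V(\mathcal G)$, the exceptional parameters have measure zero. Otherwise the dimension bound forces the two varieties to coincide, so all generic covariance ranks agree. We show that this implies $\mathcal G=\mathcal G^*$.

Under Condition 1, a measured variable has a parent exactly when it is generically correlated with another measured variable. Two variables with parents are pure children of the same latent exactly when their cross-covariance with all remaining variables has generic rank at most one. Indeed, if they are not, one can choose distinct parents for them. Each of these parents has a pure child outside the pair, and setting all other coefficients to zero gives rank two.

The two graphs thus have the same lowest-layer latents, with the same pure children. Pure children of distinct latents are uncorrelated in $\mathcal G^*$, so $\mathcal G$ has no higher layer. Finally, in a one-layer graph, a variable is a child of a latent exactly when it is generically correlated with that latent's pure children. Hence $\mathcal G=\mathcal G^*$. ∎

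## B Discussion on the Scope of the Results

**Size of the constant:** The constant $\eta$ comes from a compactness argument. We give no numerical value, and it may be very small. Our results rule out a consistency guarantee. They do not contradict the experiments of Prashant et al. (2025), whose synthetic graphs are much smaller than our example.

**Encoding the latents directly:** The proof of Theorem 1 uses only prior independence of the blocks and their pattern of measured descendants. The lower bound in Theorem 2 therefore also holds for encoders $q(z\mid x)$ that factorize across the trees.

**Additional loss terms:** We analyze the penalized ELBO that Prashant et al. state as their objective. Their final loss also penalizes the total correlation of the $\varepsilon$-marginal of $Q$. That term lies between $0$ and $\Delta$, so it changes each deficit by at most a constant factor and leaves the lower bounds valid. Their displayed final loss also lists the KL term of the ELBO a second time. We do not treat objectives that reweight that term.
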